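# The Optimal Cost of Boosting Weak Reasoning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How many calls to weak proposers, critics, and comparators does it take to complete an $L$-step reasoning task with probability $1-\delta$? Sunkaraneni et al. give a sufficient budget for one committee protocol. We determine the optimal expected budget over all protocols, for every joint law of the proposals, up to absolute constant factors in the budget and in $\delta$. The answer depends on the proposer through a single convex function, its *coverage cost*. The upper bound allows correlated proposals, false rejections, and intransitive comparisons. The matching lower bound holds whenever the three roles are weak, and applies to protocols that look ahead or backtrack. For proposer portfolios we obtain a closed formula that is tight in every parameter. For proposers with near-blind spots, the optimum is polynomially smaller than the earlier budget, and removing the critic can increase the cost per step exponentially.

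## 1 Introduction

Inference-time boosting builds a reliable reasoner from unreliable calls. A proposer suggests moves, a critic inspects one move, and a comparator chooses between two. Sunkaraneni, Beneventano, Neumarker, Poggio, and Galanti [1] analyze a committee with $k$ proposals per step, $m$ critic calls per proposal, and $r$ votes per pair. Their main theorem bounds its failure probability over $L$ steps by

$$L\big(\varepsilon_{\rm prop}(k)+k^2e^{-\beta m-2r\sigma^2}\big),\qquad\text{using } O\big(L(k+mk+rk^2)\big)\text{ calls}. \tag{1}$$

Here $\varepsilon_{\rm prop}(k)$ is the probability that no proposal is sound, and $\beta,\sigma$ are the edges of the critic and the comparator.

This budget provides for the rare hard step at every step, and it scrutinizes all candidates equally. We ask how much of it is necessary. The answer separates the cost of *finding* a sound move from the cost of *becoming confident* in it. With $\Lambda\approx\ln(L/\delta)$, the optimal cost per step is

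$$\underbrace{\frac1\gamma\sum_{i=1}^{\Lambda}e^{-i}W(i)}_{\text{search}}\;+\;\underbrace{\min_{0\le u\le\Lambda}\Big\{\frac{W(u)}{\gamma}+\frac{\Lambda-u}{\kappa}\Big\}}_{\text{certification}}.$$

In the setting of [1], $\kappa=\beta$ and $\gamma=\max\{\beta,\sigma^2\}$. The coverage cost $W$, defined in Section 3, depends only on the proposer.

**Running example.** Suppose an agent must make $L$ successive code edits. At each edit, the proposer's success rate is uniform on $[0,1/2]$, or better. Then $\varepsilon_{\rm prop}(k)$ can be of order $1/k$, so (1) calls for order $L^2/\delta$ proposals before any judging. With a critic of any fixed positive edge, the optimal total is $\Theta(L\ln(L/\delta))$. With a comparator alone, it is $\Theta(L^2/\delta)$. The two roles enter the exponent in (1) in the same way, but they have very different power.

**Contributions.**

(i) **Selection at linear cost.** From $k$ candidates of which an unknown number $g$ are sound, $O(k/\gamma)$ expected calls select a sound one with error at most $e^{-g}$. No transitivity is needed (Theorem 1).

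(ii) **An optimal protocol for every proposer.** An escalating committee attains the displayed cost (Theorem 2(a)).

(iii) **A matching lower bound.** For weak roles, no adaptive protocol does better, whatever the proposal law (Theorem 2(b)).

(iv) **Sharp rates in the models of [1].** We solve the portfolio model, the model in which only $\varepsilon_{\rm prop}$ is known, and the latent model with polynomial tails. For portfolios we also obtain the optimal hard budget when $\delta\ge e^{-L}$ (Corollaries 1–3).

## 2 Related Work

**Committees and tournaments.** The revised version of [1] retains (1) and also considers false rejections. For one step with independent proposals of success rate $\alpha$, Chen et al. [2] obtain error $(1-\alpha)^k+\lceil\log_2k\rceil e^{-2r\sigma^2}$ with $O(kr)$ calls. The bracket of Feige et al. [3], whose matches lengthen from round to round, gives $O(Lk\ln(L/\delta)/\gamma)$ calls whenever $\varepsilon_{\rm prop}(k)\le\delta/(2L)$. This is the strongest earlier bound we know for general proposers, and we compare against it as well as (1).

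**Independent proposals with one signal.** With a critic alone, one step is a search for a biased coin, which sequential testing solves [4, 5]. With a comparator alone and a total order, it is approximate selection with unreliable comparisons [6, 7]. We claim no novelty for these special cases. Our selector uses the bracket of [3], win-rate scoring as in [2], and the sample-and-verify idea of [6, 7]. The additional step is to combine representatives from all levels of one bracket, so that the fraction of sound candidates need not be known.

**Combining signals.** Xu et al. [8] mix duels with direct queries in thresholding bandits. Dughmi et al. [9] give a constant-competitive escalation policy for one step with independent proposals, a cheap score, and an exact verifier. Here both signals are noisy and proposals may be arbitrarily dependent. The program defining $W$ is an effort-allocation problem with exponential detection, of the kind introduced by Koopman [10].

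**Lower bounds over many steps.** Zhao et al. [11] prove an $\Omega(L\log(L/\delta))$ bound for stage-local samplers that cannot revise earlier commitments. To handle unrestricted protocols we use the discounted score of Ben-David and Blais [12]. Its tensorization is their idea, and we include a proof for our oracles. Our one-step arguments use standard changes of measure, as in [13].

## 3 Committee Search with an Arbitrary Proposer

We use the state model of [1]. Throughout, $c$ and $C$ denote positive absolute constants.

**Definition 1** (State system). A state is *valid* if it has a correct completion, and the initial state is valid. Valid states have ranks in $\{0,\dots,L\}$. Those of rank zero are *terminal* and are correct solutions. An action at a valid state is *sound* if it leads to a valid state of smaller rank.

A protocol can tell when a state is a finished output, but it sees neither validity nor rank. It may use only actions returned by the proposer, and it succeeds if it ends at a terminal state. As in [1], an instance may contain latent randomness, which is included in all probabilities.

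At each state the proposer has countably many *slots*, such as pairs of a prompt and a repetition number. One proposer call reveals the action in a chosen slot. Let $X_j\in\{0,1\}$ indicate that slot $j$ is sound. Fix any law $\nu$ on $\{0,1\}^{\mathbb N}$.

**Assumption 1** (Coverage). Whenever sound actions lead to a nonterminal state, the law of $X$ there, given the path and the calls made at its earlier states, stochastically dominates $\nu$.

**Assumption 2** (Identifiability). At each valid nonterminal state, given the instance and the proposed actions, critic and comparator calls are independent, with response laws depending only on their arguments. For some $0\le\phi\le\beta\le1$ and $\sigma\ge0$:

(i) the critic rejects a sound action with probability at most $\phi$, and an unsound action with probability at least $\beta$;

(ii) given one sound and one unsound action in either order, the comparator chooses the sound one with probability at least $1/2+\sigma$.

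The one-sided critic of [1] has $\phi=0$. Preferences between two sound actions, or two unsound actions, are arbitrary. Put

$$\kappa=\frac{(\beta-\phi)^2}{\beta},\qquad \gamma=\max\{\kappa,\sigma^2\},$$

and assume $\gamma>0$. We use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, so $\kappa=0$ describes a system without a useful critic. The roles are *weak* if

$$\beta\le\tfrac34,\qquad \tfrac12+\sigma\le\tfrac34,\qquad \mathbb P_\nu(X_j=1)\le\tfrac34\ \text{ for all }j.$$

Only the lower bounds use weakness.

**Definition 2** (Optimal cost). For a class of instances, $T^*(L,\delta)$ is the infimum of $T$ such that some protocol, on every instance in the class, fails with probability at most $\delta$ and makes at most $T$ calls in expectation. The protocol knows the class. By default, the class is given by Assumptions 1 and 2.

A *weight vector* is a summable sequence $w\ge0$. Write $|w|=\sum_jw_j$ and $\langle w,X\rangle=\sum_jw_jX_j$.

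**Definition 3** (Coverage cost). For $u\ge0$, let

$$W(u)=\inf\big\{|w|:\ \mathbb E_\nu e^{-\langle w,X\rangle}\le e^{-u}\big\},\qquad \inf\emptyset=\infty.$$

The function $W$ is nondecreasing, with $W(0)=0$ and $W(u)\ge u$. It is convex by Hölder's inequality. For a nonnegative sequence $\omega$ with $\omega(0)=0$ and an integer $\Lambda\ge1$, define

$$\Psi_\omega(\Lambda)=\frac1\gamma\sum_{i=1}^{\Lambda}e^{-i}\omega(i)+\min_{u\in\{0,\dots,\Lambda\}}\Big\{\frac{\omega(u)}\gamma+\frac{\Lambda-u}\kappa\Big\}. \tag{2}$$

Set $\Psi_\omega(\Lambda)=0$ for $\Lambda\le0$. We write $\Psi=\Psi_W$, which is nondecreasing.

## 4 From Weighted Coverage to Reliable Local Steps

We first show that the quantity $e^{-\langle w,X\rangle}$ in Definition 3 is an achievable error probability. All statements in this section concern one valid nonterminal state. Proofs are in Appendix A.

**Lemma 1** (Tests and duels). *Let $t\ge1$. If $\kappa>0$, there is a* test of strength $t$ *that uses at most $Ct/\kappa$ calls and misclassifies an action with probability at most $e^{-t}$. There is always a* duel of strength $t$ *that uses at most $Ct/\gamma$ calls, treats its two arguments symmetrically, and prefers an unsound action to a sound one with probability at most $e^{-t}$.*

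**Selector $\mathrm{Select}(w)$.** Let $2^h$ be the least power of two that is at least $40|w|$, and put $M_\ell=2^{h-\ell}$.

(1) *Sample.* Draw $M_0$ slots independently from $w/|w|$. Their actions form a list $Y_0$.

(2) *Bracket.* For $\ell=1,\dots,h$, pair consecutive entries of $Y_{\ell-1}$ in duels of strength $40+\ell$. The $M_\ell$ winners form $Y_\ell$. Let $y_h$ be the only entry of $Y_h$.

(3) *Representatives.* For each $\ell<h$, repeat the following trial. Choose a uniform position of $Y_\ell$ and duel it at strength $40$ against every position of $Y_\ell$, tossing a fair coin for its duel with itself. Stop when the chosen entry wins at least $M_\ell/4$ duels, and call it $y_\ell$.

(4) *Ladder.* Start with $y_h$ as champion. For $\ell=h-1,\dots,0$, duel the champion against $y_\ell$ at strength $40M_\ell$ and keep the winner. Return the last champion.

**Theorem 1** (Selection at linear cost). *Let $|w|\ge1$. Conditionally on the proposed actions, $\mathrm{Select}(w)$ returns an unsound action with probability at most $e^{-\langle w,X\rangle}$. Its number of calls $N$ satisfies $\mathbb E\exp\big(\gamma N/(C|w|)\big)\le2$, and hence $\mathbb EN\le C|w|/\gamma$.*

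When $\langle w,X\rangle$ is large, some level of the bracket has about $\langle w,X\rangle$ entries, nearly all sound. An unsound entry is very unlikely to beat a quarter of them. The ladder preserves the confidence gained at that level without knowing which level it is.

For a direct comparison with (1), let $\phi=0$ and put weight $t=\beta m+2r\sigma^2\ge1$ on each of the same $k$ proposals. If $g$ of them are sound, the local error is at most

$$\mathbb Ee^{-tg}\le\varepsilon_{\rm prop}(k)+e^{-\beta m-2r\sigma^2},$$

with $O(k(m+r))$ expected calls. Further savings come from starting with a small committee.

Call $w^{(1)},\dots,w^{(\Lambda)}$ *admissible* if $\mathbb E[e^{-\langle w^{(i)},X\rangle}\mid\text{past}]\le e^{-i}$ for every $i$, at every nonterminal state reached by sound actions. This forces $|w^{(i)}|\ge i$.

**Escalating committee.** Fix $u\in\{1,\dots,\Lambda\}$ and put $v=\Lambda-u$. In rounds $i=u,\dots,\Lambda$:

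(1) Let $y=\mathrm{Select}(w^{(i)})$. If $i=\Lambda$, return $y$.

(2) Otherwise *audit* $y$ with repeated tests of strength $3$. Start a counter at zero, add one for each verdict "sound", and subtract one for each verdict "unsound". If it reaches $v$, return $y$. If it reaches $-i$, go to the next round.

**Proposition 1** (Local error and cost). *Suppose the weights are admissible, and let $\omega(i)=|w^{(i)}|$. For a suitable $u$, the escalating committee returns an unsound action with probability at most $2e^{-\Lambda}$ and makes at most $C\Psi_\omega(\Lambda)$ expected calls.*

## 5 Optimal Amplification Along a Trajectory

Running the escalating committee at each state is optimal.

**Theorem 2** (Optimal cost of amplification). *Let $L\ge1$, $0<\delta\le1/4$, and $\Lambda=\lceil\ln(4L/\delta)\rceil$. For every law $\nu$:*

*(a) $T^*(L,\delta)\le CL\Psi(\Lambda)$. The protocol never backtracks and never exceeds $CL\Psi(\Lambda)/\delta$ calls. If Assumption 1 is replaced by admissible weights of sizes $\omega(i)$, the same holds with $\Psi_\omega$.*

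*(b) If the roles are weak, then $T^*(L,\delta)\ge cL\Psi(\Lambda-14)$. This holds even if proposer calls are free and the protocol may explore states in any order.*

For weak roles, it follows that

$$c\,T^*(L,\delta)\le L\Psi(\Lambda)\le C\,T^*(L,e^{-14}\delta).$$

When $W(\Lambda)$ is finite, convexity turns the certification term in (2) into

$$\sum_{i=1}^\Lambda\min\Big\{\frac{W(i)-W(i-1)}\gamma,\ \frac1\kappa\Big\}.$$

Thus each factor of $e$ in reliability is bought either by enlarging the committee or by auditing its winner, whichever is cheaper.

**The selection game.** The lower bound uses a game with hidden labels $x\in\{0,1\}^{\mathbb N}$. A critic call on slot $j$ rejects with probability $\phi$ if $x_j=1$, and $\beta$ otherwise. A comparator call on $(i,j)$ chooses $i$ with probability $1/2+\sigma(x_i-x_j)$. A strategy outputs a slot $J$ and is *correct* if $x_J=1$. Let $\mathbf 1$ denote the all-ones vector.

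**Proposition 2** (One-step lower bound). *Assume weak roles, and let $n$ be an integer. Suppose a strategy with a bounded number of calls has error at most $e^{-n}$ when $x\sim\nu$. If its expected number of calls is at most $\tau$ both when $x\sim\nu$ and when $x=\mathbf 1$, then $\tau\ge c\Psi(n-9)$.*

The search term comes from comparing $x$ with the all-zeros vector, and the certification term from comparing it with $\mathbf 1$.

Let $\bar\nu$ be the equal mixture of $\nu$ and the point mass at $\mathbf 1$. In the *$L$-fold game*, the labels $X^1,\dots,X^L$ are independent with law $\bar\nu$. A strategy interleaves calls to the $L$ copies as it likes, and succeeds if all $L$ outputs are correct.

**Proposition 3** (Lower bound for $L$ copies). *Assume weak roles, and let $D,T>0$. If a strategy for the $L$-fold game makes $N$ calls and satisfies*

$$\mathbb E\big[\mathbb 1\{\text{success}\}\,e^{-DN/T}\big]>e^{-3D},$$

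*then $T\ge cL\,\Psi\big(\lfloor\ln(L/(12D))\rfloor-9\big)$.*

Proofs are in Appendix B.

## 6 Portfolios, Oracle Curves, and Near-Blind Spots

We now evaluate the optimal cost in the proposer models of [1]. Throughout this section, Assumption 2 holds with $\beta\le3/4$ and $\sigma\le1/4$, and $\delta,\Lambda$ are as in Theorem 2. Proofs are in Appendix C.

**Corollary 1** (Proposer portfolios). *Consider fixed tasks with a portfolio $P$ of prompts. Suppose that at every valid nonterminal state some prompt returns a sound action with probability at least $\alpha$, independently across calls, where $0<\alpha\le1/2$. Put $H=|P|/\alpha$ and*

$$Q(t)=\frac H\gamma+t\min\Big\{\frac H\gamma,\frac1\kappa\Big\}.$$

*(a) If $L/\delta\ge C$, then $T^*(L,\delta)=\Theta\big(L\,Q(\ln(L/\delta))\big)$, with absolute constants.*

*(b) If $\delta\ge e^{-L}$, the upper bound is attained with a hard cap on the number of calls.*

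*(c) If $L\ge C$, every protocol capped at $cL\,Q(\ln L)$ calls succeeds with probability less than $e^{-\sqrt L}$ on some task in the class.*

The next result uses exactly the coverage hypothesis behind (1).

**Corollary 2** (Only the oracle curve is known). *Let $\varepsilon$ be nonincreasing, with $\varepsilon(0)=1$ and $\varepsilon(1)\ge1/2$. Consider all proposers whose first $k$ slots are all unsound with conditional probability at most $\varepsilon(k)$, for every $k$ and at every step. Put $K(i)=\inf\{k:\varepsilon(k)\le e^{-i}\}$ and*

$$\Phi(\Lambda)=\sum_{i=1}^\Lambda\Big[\frac{e^{-i}K(i)}\gamma+\min\Big\{\frac{K(i)}\gamma,\frac1\kappa\Big\}\Big].$$

*Then $cL\Phi(\Lambda-16)\le T^*(L,\delta)\le CL\Phi(\Lambda+1)$.*

For example, take $\varepsilon(k)=(1-\alpha)^k$, no critic, and large $\Lambda$. The cost is then $\Theta(L\Lambda^2/(\alpha\sigma^2))$, whereas independent proposals with the same curve cost $\Theta(L\Lambda/(\alpha\sigma^2))$. A bound on oracle best-of-$k$ therefore does not determine the cost of selection.

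**Corollary 3** (Near-blind spots). *Suppose that at each step the slots are independently sound with a latent probability $q$, where $\mathbb P(q\le t\mid\text{past})\le(2t)^a$ for $t\le1/2$. Fix $a>0$ and the edges. As $L/\delta\to\infty$,*

$$T^*(L,\delta)=\begin{cases}\Theta\big(L\ln(L/\delta)\big),&\kappa>0,\ a\ge1,\\ \Theta\big(L(L/\delta)^{1/a-1}\big),&\kappa>0,\ a<1,\\ \Theta\big(L(L/\delta)^{1/a}\big),&\kappa=0.\end{cases}$$

**Comparison with earlier budgets.** For (1) to be at most $\delta$, one needs $\varepsilon_{\rm prop}(k)\le\delta/L$ and $\beta m+2r\sigma^2\ge\ln(L/\delta)$. Its budget is then at least of order $Lk\Lambda/\gamma$, which is also the budget obtained from [3]. With $\phi=0<\beta$, the costs per step compare as follows.

| Proposer | From [1] or [3], at best | Optimal |
|---|---|---|
| Portfolio | $H\Lambda^2/\gamma$ | $H/\gamma+\Lambda\min\{H/\gamma,1/\beta\}$ |
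| Tail exponent $a\ge1$, fixed edges | $(L/\delta)^{1/a}\Lambda$ | $\Lambda$ |
| Tail exponent $a<1$, fixed edges | $(L/\delta)^{1/a}\Lambda$ | $(L/\delta)^{1/a-1}$ |

The earlier budgets are hard caps. The improved rates also hold as hard caps for every fixed $\delta$, by Theorem 2(a), and in the first row for all $\delta\ge e^{-L}$.

## 7 Discussion and Limitations

Either signal can find a sound move. A comparator, however, cannot reveal that all candidates are unsound, so a system that relies on it must provide for rare hard steps at every step. A critic lets the system pay for those steps only when they occur. True blind spots remain a barrier, since $W(u)=\infty$ once $e^{-u}<\mathbb P_\nu(X=0)$.

The characterization has several limits. It loses a constant factor in $\delta$, which matters near the blind-spot floor, where $W$ can grow abruptly. The constants are large. The protocol knows its coverage guarantee and edges, counts all calls equally, and uses more sequential rounds than the committee of [1]. We do not determine the optimal hard budget for general proposers as $\delta\to0$. Finally, the lower bound is a worst case over tasks. Tasks in which later states expose earlier mistakes may be cheaper.

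## A Proofs for Section 4

### A.1 Proof of Lemma 1

Make $m$ critic calls, and declare the action unsound if the fraction of rejections exceeds $(\beta+\phi)/2$. By monotonicity, it suffices to consider rejection probabilities exactly $\phi$ and $\beta$. Each call then has variance at most $\beta$. With $\Delta=\beta-\phi\le\beta$, Bernstein's inequality bounds either error by

$$\exp\Big(-\frac{m\Delta^2/4}{2\beta+\Delta/3}\Big)\le e^{-m\kappa/10}.$$

Take $m=\lceil10t/\kappa\rceil$.

For a duel, first order the two arguments by a fair coin, which gives symmetry. If $\sigma^2\ge\kappa$, take the majority of $r$ comparator calls, where $r$ is the least odd integer at least $t/(2\sigma^2)$. Hoeffding's inequality bounds the error by $e^{-t}$. Otherwise, test both actions at strength $t+1$. Choose the one that passes if exactly one does, and the first one otherwise. The error is at most $2e^{-t-1}\le e^{-t}$. ∎

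### A.2 Proof of Theorem 1

Condition on the instance and the proposed actions. Put

$$\theta=e^{-40},\qquad q=\frac{\langle w,X\rangle}{|w|},\qquad \xi=qM_0\ge40\langle w,X\rangle.$$

**Cost.** Given $Y_\ell$, symmetry of duels implies that the entry chosen in a trial wins $M_\ell/2$ duels in expectation. If it passes with probability $p$, then $1/2\le p+(1-p)/4$, so $p\ge1/3$. The number $G_\ell$ of trials is therefore dominated by a geometric variable of mean $3$.

Sampling, the bracket, and the ladder cost $O(M_0/\gamma)$, because $\sum_\ell(40+\ell)M_\ell=O(M_0)$ and $\gamma\le1$. The trials cost $O(\sum_{\ell<h} M_\ell G_\ell/\gamma)$. Since $M_0<80|w|$, we have $N\le C'|w|\bar G/\gamma$, where $\bar G\ge1$ is the average of the $G_\ell$ with weights proportional to $M_\ell$. By convexity, $\mathbb Ee^{s\bar G}\le\max_\ell\mathbb Ee^{sG_\ell}\le2$ for a small absolute $s>0$. This proves the cost bound.

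**The bracket.** Entries of $Y_\ell$ come from disjoint subtrees, so they are independent. If a subtree has a sound leaf, fix one and follow its path upward. At level $i$, a node whose child on this path is sound becomes unsound with probability at most $e^{-40-i}$. These probabilities sum to less than $\theta$. Hence each entry of $Y_\ell$ is sound with probability at least

$$(1-\theta)\big(1-e^{-q2^\ell}\big). \tag{3}$$

It suffices to bound the final error by $e^{-\xi/40}$.

**Case $\xi\ge40$.** Let $\ell$ be least with $q2^\ell\ge40$. Then $1\le\ell\le h$ and $q2^\ell<80$, so $M:=M_\ell>\xi/80$. By (3), each entry of $Y_\ell$ is unsound with probability at most $2\theta$. The probability that more than $M/8$ entries are unsound is at most $2^M(2\theta)^{M/8}\le e^{-4M}$.

Suppose at most $M/8$ entries are unsound. If $\ell=h$, then $y_h$ is sound. If $\ell<h$, an unsound entry passes a trial only by beating at least $M/8$ sound entries. This has probability at most $2^M\theta^{M/8}\le e^{-4M}$. The expected number of trials is at most $3$. In total, $y_\ell$ is unsound with probability at most $4e^{-4M}$.

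If $y_\ell$ is sound, so is the output, unless a ladder duel at some level $i\le\ell$ prefers an unsound action to a sound one. This has probability at most $\sum_{i\le\ell}\theta^{M_i}\le2\theta^M\le e^{-4M}$. The error is thus at most

$$5e^{-4M}\le e^{-2M}\le e^{-\xi/40}.$$

**Case $\xi<40$.** The ladder errs with conditional probability at most $\sum_{i<h}\theta^{M_i}\le\theta$. By (3) with $\ell=h$, the output is sound with probability at least $(1-\theta)^2(1-e^{-\xi})$. Put $\rho=e^{-\xi/40}\ge1/e$. Then

$$(1-\theta)^2(1-\rho^{40})\ge(1-\theta)^2(1+\rho)(1-\rho)\ge1-\rho.$$

So the error is at most $\rho$. ∎

### A.3 Proof of Proposition 1

Each audit test errs with probability at most $e^{-3}<1/10$. By the gambler's-ruin bound, the audit in round $i$ accepts an unsound action with probability at most $9^{-v}$, and rejects a sound action with probability at most $9^{-i}$. The drift has magnitude at least $4/5$. By Wald's identity, the expected number of tests is at most $2v$ for a sound action and $2i$ for an unsound one.

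For the analysis, run every round, whether or not it is reached. By Theorem 1 and admissibility, the action selected in round $i$ is unsound with probability at most $e^{-i}$. If $v=0$, the error is at most $e^{-\Lambda}$. If $v\ge1$, it is at most

$$e^{-\Lambda}+9^{-v}\sum_{i\ge u}e^{-i}=e^{-\Lambda}\Big(1+\frac e{e-1}\Big(\frac e9\Big)^{v}\Big)\le2e^{-\Lambda}.$$

Round $i+1$ is reached only if the audit in round $i$ rejects, which has probability at most $e^{-i}+9^{-i}\le2e^{-i}$. The cost bound of Theorem 1 holds for every value of $X$, so it holds conditionally on reaching a round. Selection therefore costs at most

$$\frac C\gamma\Big(\omega(u)+\sum_{u<i\le\Lambda}e^{-i}\omega(i)\Big)$$

in expectation. If $v=0$, there are no audits. If $v\ge1$, the expected number of audit tests is at most

$$\sum_{u\le i<\Lambda}\big(2v\,\mathbb P(\text{round }i\text{ is reached})+2ie^{-i}\big)\le Cv,$$

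and each test costs $O(1/\kappa)$.

Let $u_0$ attain the minimum in (2), and take $u=\max\{u_0,1\}$. If $u_0=0$, the extra term $\omega(1)/\gamma$ is at most $e$ times the first summand of (2). The total is at most $C\Psi_\omega(\Lambda)$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 2(a)

We may assume $\Psi(\Lambda)<\infty$. Choose $w^{(i)}$ feasible for $W(i)$ with $|w^{(i)}|\le2W(i)$. The function $e^{-\langle w,X\rangle}$ is decreasing in $X$, so Assumption 1 makes these weights admissible. It therefore suffices to prove the statement for admissible weights.

Run the escalating committee at successive states, for at most $L$ steps. Let $N'$ count calls through the first step that returns an unsound action, or all calls if there is no such step. By Proposition 1,

$$\mathbb EN'\le T_0:=CL\Psi_\omega(\Lambda),\qquad \mathbb P(\text{some step is unsound})\le2Le^{-\Lambda}\le\delta/2.$$

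If all steps are sound, the protocol reaches a terminal state.

Now abort rather than exceed $2T_0/\delta$ calls. By Markov's inequality for $N'$, this adds at most $\delta/2$ to the failure probability. The cap also controls the cost after an unsound step, where the assumptions may fail. The expected total is at most $T_0+(\delta/2)(2T_0/\delta)=2T_0$. ∎

### B.2 Combining weight vectors

**Lemma 2.** *Let $A\ge1$, and suppose $\mathbb P(\langle z_\ell,X\rangle<1)\le Ae^{-\ell}$ for weight vectors $z_1,\dots,z_m$. Then $w=2\sum_{\ell\le m}z_\ell$ satisfies $\mathbb Ee^{-\langle w,X\rangle}\le2Ae^{-m}$.*

*Proof.* Let $\ell^*$ be the largest index with $\langle z_\ell,X\rangle<1$, or zero if there is none. Then $\langle w,X\rangle\ge2(m-\ell^*)$ and $\mathbb P(\ell^*=\ell)\le Ae^{-\ell}$. The expectation is at most $\sum_{\ell=0}^mAe^{-\ell-2(m-\ell)}\le2Ae^{-m}$. ∎

### B.3 Proof of Proposition 2

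We may assume $\Lambda':=n-9\ge1$. Let $\mathbb P_x$ be the law of the run with labels $x$. Bounding relative entropy by the $\chi^2$ divergence and using weakness gives

$$\mathrm{KL}\big(\mathrm{Ber}(\phi)\,\|\,\mathrm{Ber}(\beta)\big)\le4\kappa,\qquad \mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12\pm\sigma)\big)\le6\sigma^2. \tag{4}$$

**Step 1: the certification term.** Under $\mathbb P_{\mathbf 1}$, let $\pi$ be the law of the output, and let $d_j$ be the expected number of comparisons involving slot $j$. Then $|d|\le2\tau$. A comparison has different laws under $\mathbf 1$ and $x$ only if exactly one of its slots has label $1$ in $x$. By the chain rule and (4),

$$\mathrm{KL}(\mathbb P_{\mathbf 1}\|\mathbb P_x)\le4\kappa\tau+6\sigma^2\langle d,x\rangle.$$

Let $\mathcal G=\{x:\langle\pi,x\rangle\le7/8\}$. For $x\in\mathcal G$, the event $E=\{x_J=0\}$ has $\mathbb P_{\mathbf 1}(E)\ge1/8$. Data processing gives

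$$\mathrm{KL}(\mathbb P_{\mathbf 1}\|\mathbb P_x)\ge\mathbb P_{\mathbf 1}(E)\ln\frac1{\mathbb P_x(E)}-\ln2.$$

Put $s=32\kappa\tau$ and $y=48\sigma^2d$. The last two displays imply $\mathbb P_x(E)\ge2^{-8}e^{-s-\langle y,x\rangle}$. Averaging over $\nu$ and using the error guarantee, we get

$$\mathbb E_\nu\big[\mathbb 1\{X\in\mathcal G\}\,e^{-\langle y,X\rangle}\big]\le2^8e^{s-n}. \tag{5}$$

Weakness gives $\mathbb E_\nu\langle\pi,X\rangle\le3/4$, so $\nu(\mathcal G)\ge1/7$ by Markov's inequality. Since $\langle y,X\rangle\le|y|$, inequality (5) yields $e^{-|y|}\le7\cdot2^8e^{s-n}$.

Set $w=y+2|y|\pi$. Outside $\mathcal G$ we have $\langle w,X\rangle\ge|y|$. Therefore

$$\mathbb E_\nu e^{-\langle w,X\rangle}\le2^{11}e^{s-n}\le e^{-(n-8-s)},\qquad |w|=3|y|\le288\gamma\tau.$$

Take $u=\max\{0,\Lambda'-\lfloor s\rfloor\}$. Either $u=0$ or $u\le n-8-s$, so $W(u)\le288\gamma\tau$. Also $\Lambda'-u\le32\kappa\tau$. Thus

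$$\frac1\gamma\le\frac{W(u)}\gamma+\frac{\Lambda'-u}\kappa\le320\tau, \tag{6}$$

where the first inequality uses $W(u)\ge u$, $\kappa\le\gamma$, and $\Lambda'\ge1$.

**Step 2: fast success yields a weight vector.** Fix an integer $t\ge0$. We construct $z$ with $|z|\le4+800\gamma t$ such that, for every $x$,

$$\mathbb P_x(\text{correct within }t\text{ calls})\ge\tfrac12\quad\Longrightarrow\quad\langle z,x\rangle\ge1. \tag{7}$$

Run the strategy with all labels zero, and cut it off after $t$ calls. Let $\pi'_j$ be the probability that it has output $j$, and let $d'_j$ be the expected number of calls of either type involving $j$. Then $|\pi'|\le1$ and $|d'|\le2t$. Put $z=4(\pi'+100\gamma d')$.

Fix $x$ satisfying the hypothesis of (7). Say that a call is *informative* if it involves a slot with $x_j=1$. Other calls have the same response law under $\mathbb P_{\mathbf 0}$ and $\mathbb P_x$. By Jensen's inequality, the affinity $\sum_r\sqrt{p_rp'_r}$ of two laws is at least $e^{-\mathrm{KL}/2}$, with the divergence taken in either direction. By (4), an informative call has affinity at least $e^{-3\gamma}$.

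Let $b=\lfloor1/(100\gamma)\rfloor$. Interrupt the cut-off run if it is about to make its $(b+1)$st informative call. For each value of the strategy's random seed, backward induction on its decision tree shows that the two transcript laws have affinity at least $e^{-3\gamma b}\ge e^{-0.03}$. Their total variation distance is therefore at most $\sqrt{1-e^{-0.06}}<1/4$.

Let $F$ be the event that this run is interrupted or outputs a slot with $x_j=1$. Then $\mathbb P_x(F)\ge1/2$, so $\mathbb P_{\mathbf 0}(F)\ge1/4$. By Markov's inequality,

$$\frac14\le\mathbb P_{\mathbf 0}(F)\le\langle\pi',x\rangle+\frac{\langle d',x\rangle}{b+1}\le\frac{\langle z,x\rangle}4.$$

This proves (7).

**Step 3: the search term.** Let $N$ be the number of calls when $x\sim\nu$. For $1\le\ell\le n$, let $t_\ell$ be the least integer $t\ge0$ with $\mathbb P(N>t)\le e^{-\ell}$. Then

$$\sum_{\ell=1}^ne^{-\ell}t_\ell=\sum_{t\ge0}\ \sum_{\ell\le n:\ e^{-\ell}<\mathbb P(N>t)}e^{-\ell}\le2\sum_{t\ge0}\mathbb P(N>t)\le2\tau.$$

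The strategy fails to be correct within $t_\ell$ calls with probability at most $e^{-\ell}+e^{-n}\le2e^{-\ell}$. Let $z_\ell$ be the vector from Step 2 with $t=t_\ell$. Markov's inequality and (7) give $\mathbb P_\nu(\langle z_\ell,X\rangle<1)\le4e^{-\ell}$. Since $8<e^3$, Lemma 2 gives

$$W(i)\le2\sum_{\ell\le i+3}(4+800\gamma t_\ell),\qquad 1\le i\le n-3.$$

Exchanging the order of summation,

$$\frac1\gamma\sum_{i=1}^{\Lambda'}e^{-i}W(i)\le C\sum_{\ell=1}^ne^{-\ell}\Big(\frac1\gamma+t_\ell\Big)\le C\Big(\frac1\gamma+2\tau\Big).$$

Together with (6), this shows $\Psi(\Lambda')=O(\tau)$. ∎

### B.4 Proof of Proposition 3

We follow the discounted-score method of [12]. Put $\lambda=D/T$. For a history $\mathsf h$ of one copy with prior $\bar\nu$, define

$$V(\mathsf h)=\sup\ \mathbb E\big[\mathbb 1\{\text{correct}\}\,e^{-\lambda\cdot\#\text{further calls}}\mid \mathsf h\big],$$

where the supremum is over continuations. Stopping at once shows that $V(\mathsf h)\ge\mathbb P(X_j=1\mid \mathsf h)$ for every $j$. Making any one call and continuing nearly optimally shows that $V(\mathsf h)\ge e^{-\lambda}\mathbb E[V(\mathsf h')\mid \mathsf h]$, where $\mathsf h'$ is the extended history.

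Fix the random seed of the $L$-fold strategy. The likelihood of a transcript factors over the copies. Hence the labels remain independent given the transcript, and the posterior of copy $t$ depends only on its own history $\mathsf h^t$. Each call changes one history, so

$$e^{-\lambda\cdot\#\text{calls so far}}\prod_{t=1}^LV(\mathsf h^t)$$

is a nonnegative supermartingale. When the strategy stops, the product is at least the conditional probability of success. Optional stopping and averaging over the seed give

$$V(\emptyset)^L\ge\mathbb E\big[\mathbb 1\{\text{success}\}e^{-\lambda N}\big]>e^{-3D}.$$

Thus $V(\emptyset)>1-3D/L$. Some one-copy strategy, making $N_1$ calls, therefore has loss $Z=1-\mathbb 1\{\text{correct}\}e^{-\lambda N_1}$ with $\mathbb EZ\le3D/L$. Modify it to output slot $1$ rather than exceed $1/\lambda$ calls.

We have $Z\ge1/2$ whenever the original strategy is wrong or $N_1>1/\lambda$. We also always have $Z\ge\frac12\min\{1,\lambda N_1\}$. So under $\bar\nu$, the modified strategy has error at most $6D/L$ and makes at most $6T/L$ expected calls. Under either component of $\bar\nu$, these bounds at most double. Apply Proposition 2 with $\tau=12T/L$ and $n=\lfloor\ln(L/(12D))\rfloor$. ∎

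### B.5 Proof of Theorem 2(b)

Draw $X^1,\dots,X^L$ independently from $\bar\nu$. States are words of length at most $L$ over $\mathbb N\cup\{\star\}$, starting from the empty word. An action appends a letter. A word $j_1\cdots j_t$ is valid if, for each $i\le t$, either $j_i=\star$ or $X^i_{j_i}=1$. Its rank is $L-t$, and the correct solutions are the valid words of length $L$.

Slot $j$ returns the letter $j$. The letter $\star$ is never proposed. It ensures that every valid word has a correct completion. At any word of length $t-1$, valid or not, critic and comparator calls are answered as in the selection game with labels $X^t$, treating $\star$ as sound.

At a valid word of length $t-1$, slot $j$ is sound exactly when $X^t_j=1$. So Assumption 2 holds. Assumption 1 holds because $X^t$ is independent of the earlier levels and $\bar\nu$ dominates $\nu$.

Any protocol for this instance is a strategy for the $L$-fold game. If it fails with probability at most $\delta$ and makes at most $T$ expected critic and comparator calls, then

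$$\mathbb E\big[\mathbb 1\{\text{success}\}e^{-\delta N/T}\big]\ge1-\delta-\frac{\delta\,\mathbb EN}T\ge1-2\delta>e^{-3\delta}, \tag{8}$$

using $0<\delta\le1/4$. Apply Proposition 3 with $D=\delta$. Since $\ln48<4$, we have $\lfloor\ln(L/(12\delta))\rfloor\ge\Lambda-5$, and the claim follows. ∎

## C Proofs for Section 6

### C.1 Proof of Corollary 1

**Upper bound in (a).** Let $w^{(i)}$ put weight $1$ on the first $\lceil2i/\alpha\rceil$ calls to each prompt. Then $|w^{(i)}|\le3Hi$, and the good prompt gives

$$\mathbb Ee^{-\langle w^{(i)},X\rangle}\le\big(1-\alpha(1-1/e)\big)^{2i/\alpha}\le e^{-i}.$$

Taking $u\in\{0,\Lambda\}$ in (2) gives $\Psi_\omega(\Lambda)\le CQ(\Lambda)$. Apply Theorem 2(a).

**Lower bounds in (a) and (c).** Index slots by $(p,i)\in P\times\mathbb N$. Define $\nu$ by choosing one prompt uniformly, giving its slots independent $\mathrm{Ber}(3\alpha/2)$ labels, and labeling all other slots zero. Each slot is sound with probability $3/(2H)\le3/4$, so the roles are weak. Jensen's inequality gives $W(u)\ge2Hu/3$. Hence $\Psi(n)\ge cQ(n)$ for $n\ge1$.

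To obtain fixed tasks with independent calls, modify the instance of Appendix B.5. A call to prompt $p$ now returns the letter $(p,i)$, with $i$ drawn afresh and uniformly from $\{1,\dots,M\}$. Each value of $(X^1,\dots,X^L)$ defines a fixed task. By the law of large numbers, this task satisfies the portfolio hypothesis except with probability $\zeta_M$, where $\zeta_M\to0$ as $M\to\infty$. Proposer calls can be simulated without the labels, so a protocol is still a strategy for the $L$-fold game.

For (a), apply (8) on each task that satisfies the hypothesis. The overall discounted score is at least $(1-\zeta_M)(1-2\delta)$, which exceeds $e^{-3\delta}$ for large $M$. Proposition 3 gives $T\ge cLQ(\Lambda-14)\ge cLQ(\Lambda)/2$ once $\Lambda\ge28$.

For (c), suppose a protocol capped at $T$ calls succeeds with probability at least $e^{-D}$ on every task, where $D=\sqrt L$. Its discounted score is at least $(1-\zeta_M)e^{-2D}$, which exceeds $e^{-3D}$ for large $M$. Proposition 3 gives $T\ge c'LQ(\ln L)$ for $L\ge C$. Take $c<c'$.

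**The hard cap in (b).** At each state, repeat the following *attempt* with fresh proposals until an action is accepted.

- If $H/\gamma\le1/\kappa$, accept $\mathrm{Select}(w^{(\Lambda)})$.
- Otherwise, run $\mathrm{Select}(w^{(2)})$, and accept its output if it passes a test of strength $\Lambda$.

At a valid nonterminal state, given the past, an attempt accepts with probability at least $(1-e^{-2})(1-e^{-3})>3/4$, since $\Lambda\ge3$. It accepts an unsound action with probability at most $e^{-\Lambda}$. By Theorem 1 and Lemma 1, its cost $N$ satisfies $\mathbb E[e^{N/(C_1Q(\Lambda))}\mid\text{past}]\le e$ for an absolute constant $C_1$.

Follow the run until it finishes or first accepts an unsound action, and pad it afterwards with free attempts that always accept. There are three bad events.

1. An unsound action is accepted. The expected number of real attempts is at most $4L/3$, so this has probability at most $(4L/3)e^{-\Lambda}\le\delta/3$.
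2. Fewer than $L$ of the first $8L$ attempts accept. Comparison with $\mathrm{Bin}(8L,3/4)$ and Hoeffding's inequality bound this by $e^{-6L}\le\delta/3$.
3. The first $8L$ attempts cost more than $11C_1LQ(\Lambda)$. The exponential moment bound gives probability at most $e^{8L-11L}\le\delta/3$.

Outside these events, the protocol succeeds within $11C_1LQ(\Lambda)$ calls. Cap it there. ∎

### C.2 Proof of Corollary 2

Put $\bar K(u)=\sum_{i=1}^uK(i)$. Since $K$ is nondecreasing, the minimum in $\Psi_{\bar K}(\Lambda)$ equals $\sum_{i\le\Lambda}\min\{K(i)/\gamma,1/\kappa\}$. Exchanging sums in the other term gives $\Phi\le\Psi_{\bar K}\le2\Phi$.

We also use a shift inequality. If $A\ge1$, $s\ge0$ is an integer, and $\omega(i)\le A\omega'(i+s)$ for all $i\ge1$, then

$$\Psi_\omega(\Lambda)\le Ae^s\,\Psi_{\omega'}(\Lambda+s). \tag{9}$$

For the sum in (2), this follows by reindexing. For the minimum, take $u=\max\{u'-s,0\}$, where $u'$ is optimal on the right.

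**Upper bound.** Let $z_\ell$ be the indicator of the first $K(\ell)$ slots. By Lemma 2 with $A=1$, the vectors $w^{(i)}=2\sum_{\ell\le i+1}z_\ell$ are admissible, with sizes $2\bar K(i+1)$. Apply Theorem 2(a) and (9). Each vector is supported on at most $|w^{(i)}|$ initial slots, so the bound also holds if proposals must be generated in order.

**Lower bound.** Draw $Y\in\{1,2,\dots,\infty\}$ with $\mathbb P(Y>k)=\varepsilon(k)$. If $Y$ is finite, make exactly one slot sound, chosen uniformly from $\{1,\dots,Y\}$. Otherwise make no slot sound. Call this law $\nu$. Each slot is sound with probability at most $1-\varepsilon(1)/2\le3/4$. Both $\nu$ and $\bar\nu$ satisfy the oracle-curve hypothesis, so the instance of Appendix B.5 belongs to the class.

Let $w$ be feasible for $W(u)$, where $u\ge3$ is an integer. Fix $1\le\ell\le u-2$ and consider the finite set $S=\{j:w_j\ge u-\ell-1\}$. By the definition of $K$, we have $\mathbb P(Y\ge K(\ell))\ge e^{-\ell}$. If $|S|<K(\ell)/2$, then with probability at least $e^{-\ell}/2$ no slot in $S$ is sound. At most one slot is sound, so this would give

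$$\mathbb E_\nu e^{-\langle w,X\rangle}\ge\tfrac12e^{-\ell}e^{-(u-\ell-1)}>e^{-u},$$

a contradiction. Summing over $\ell$,

$$|w|\ge\sum_{t=1}^{u-2}\#\{j:w_j\ge t\}\ge\tfrac12\bar K(u-2).$$

Thus $\bar K(i)\le2W(i+2)$. By (9), $\Phi(\Lambda-16)\le C\Psi(\Lambda-14)$, and Theorem 2(b) finishes the proof. ∎

### C.3 Proof of Corollary 3

Let $\nu$ be the latent model with $\mathbb P(q\le t)=(2t)^a$ on $[0,1/2]$. Every proposer in the class dominates $\nu$, and the roles are weak. The law $\bar\nu$ belongs to the class, since it sets $q=1$ with probability $1/2$. Both parts of Theorem 2 therefore apply.

Jensen's inequality, conditional on $q$, gives $\mathbb E_\nu e^{-\langle w,X\rangle}\ge\mathbb Ee^{-|w|q}$. Conversely, weight $1$ on $\lceil2k\rceil$ slots gives $\mathbb E_\nu e^{-\langle w,X\rangle}\le\mathbb Ee^{-kq}$. For $k\ge1$,

$$\mathbb Ee^{-kq}=a2^a\int_0^{1/2}t^{a-1}e^{-kt}\,dt=\Theta(k^{-a}).$$

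Hence $W(u)=\Theta(e^{u/a})$ for $u\ge1$, with constants depending on $a$.

For fixed edges, the search term in (2) has order $1$ if $a>1$, order $\Lambda$ if $a=1$, and order $e^{(1/a-1)\Lambda}$ if $a<1$. If $\kappa>0$, the certification term lies between $\Lambda/\gamma$ and $\Lambda/\kappa$. If $\kappa=0$, it equals $W(\Lambda)/\gamma$. Replacing $\Lambda$ by $\Lambda-14$ changes none of these orders, and $e^\Lambda=\Theta(L/\delta)$. ∎
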